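\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\mathrm{KL}}

\title{Gaussian Information Growth from a Second Difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Gaussian sequence experiment with a regularly varying spectrum, mutual information is asymptotically an explicit multiple of the number of modes above the noise level. We give a short, self-contained proof of this law, the main theorem of \citet{banerjee2025}, under the original hypotheses. The proof evaluates one second difference of the information in two ways. Markov's inequality then supplies a dominating function that is the same for every spectrum. Regular variation enters only through its definition, and no Potter-type bound is quoted or proved. The comparison lemma used along the way also gives the companion law for exponentially decaying spectra.
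\end{abstract}

\section{Introduction}
\label{sec:introduction}

An experiment with infinitely many parameters resolves only finitely many of them at a given noise level. One can describe what it learns by counting the resolved directions, or by adding up the information obtained in all directions. For a Gaussian sequence model with signal-to-noise spectrum \((a_j)\) and precision \(n\), these descriptions are
\[
N(1/n)=\#\{j:na_j\geq1\}
\qquad\text{and}\qquad
2I(\theta;Y)=\sum_{j\geq1}\log(1+na_j).
\]
\citet{banerjee2025} defines a Bayesian effective dimension by \(d_{\rm eff}(n)=2I(\theta;Y)/\log n\). The main theorem of that paper says that \(2I(\theta;Y)/N(1/n)\to\pi\csc(\pi\alpha)\) when \(N\) varies regularly at zero with index \(-\alpha\), \(0<\alpha<1\). A second theorem treats exponential decay. Related rates, up to constants, are studied for maximal information gain in kernel methods \citep{vakili2021,janz2026}.

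The analytic content of the main theorem is classical. The information sum is the logarithm of the entire function \(\prod_j(1+a_jz)\) at \(z=n\), so the statement is the Abelian half of the Valiron--Titchmarsh theorem on functions with negative zeros \citep{valiron1913,titchmarsh1927}. It also belongs to the theory of Stieltjes transforms of regularly varying functions; see \citet{karamata1931} and \citet[Section~1.7]{bingham1987}. We use none of these results.

The difficulty is an exchange of limit and integral. The usual proof writes
\[
\frac{2I(\theta;Y)}{N(1/n)}
=
\int_0^\infty\frac{N(u/n)}{N(1/n)}\,\frac{du}{1+u}
\]
and bounds the ratio in the integrand uniformly in \(u\) and \(n\). \citet{banerjee2025} does so with Potter's bounds \citep[Theorem~1.5.6]{bingham1987}, whose standard derivation rests on the uniform convergence and representation theorems for slowly varying functions. The most elementary alternative known to us uses monotonicity and iterates a doubling inequality, as \citet[Section~XIII.5]{feller1971} does for Laplace transforms. For the kernel \(1/(1+u)\), that iteration has to be run in both directions. Either version builds two power envelopes, with auxiliary exponents on the two sides of \(\alpha\), and must also account for the range where \(u/n\) is too large for the asymptotic hypothesis to apply.

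Our argument is closer to the proofs of Karamata's \emph{Tauberian} theorem by \citet{konig1960} and \citet{feller1963}; see \citet{herdegen2022} for a recent account. From them we borrow the idea of normalizing by the transform instead of the counting function, so that a bound comes from positivity alone. Forming linear combinations of dilates of a kernel is also an old device, central to \citet{karamata1930}, and a first difference of information across noise levels is studied by \citet{flynn2025} for other purposes. The step we have not seen elsewhere is to use a single three-term combination to make the positivity bound integrable at both ends. That step makes the envelopes unnecessary.

\subsection*{Contributions}

The theorems are those of \citet{banerjee2025}, and the contribution is their proof. For regularly varying spectra, we never estimate \(N(u/n)/N(1/n)\) uniformly in \(u\). The limit is taken under one integral, with one explicit dominating function that depends on neither the spectrum nor \(\alpha\). Unlike the K\"onig--Feller method, the argument needs no continuity or uniqueness theorem for transforms. For exponential spectra, a change of variable replaces the Riemann sums and incomplete-gamma estimates of the original proof.

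\subsection*{Organization}

Section~\ref{sec:transform} writes the information as a Stieltjes transform and proves a comparison lemma. Section~\ref{sec:growth} proves the main theorem and then treats polynomial and exponential spectra. Section~\ref{sec:open} raises two questions about the method.

\subsection*{Notation}

The relation \(f\sim g\) means that \(f/g\to1\), and \(f\asymp g\) means that \(f/g\) stays between two positive constants. A positive function \(L\) is slowly varying at infinity if \(L(ux)/L(x)\to1\) as \(x\to\infty\) for each fixed \(u>0\). Mutual information is \(I(U;V)=\KL(P_{U,V}\|P_U\otimes P_V)\), where \(\KL\) is Kullback--Leibler divergence. The precision \(n\) is a positive real number, and \(d_{\rm eff}(n)\) is defined for \(n\geq3\).

\section{Information as a Stieltjes transform}
\label{sec:transform}

\subsection{The Gaussian sequence experiment}

We observe
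\[
Y_j=\kappa_j\theta_j+n^{-1/2}\varepsilon_j,\qquad j\geq1,
\]
where the variables \(\theta_j\sim\mathcal N(0,\tau_j^2)\) and \(\varepsilon_j\sim\mathcal N(0,\sigma^2)\) are all independent. Put \(a_j=\kappa_j^2\tau_j^2/\sigma^2\), with \(a_1\geq a_2\geq\cdots>0\), and set
\[
N(t)=\#\{j:a_j\geq t\},
\qquad
S(n)=\sum_{j\geq1}\log(1+na_j).
\]
The function \(N\) is nonincreasing, vanishes beyond \(a_1\), and tends to infinity as \(t\downarrow0\). The following identities are standard.

\begin{lemma}[Information and spectral counting]
\label{lem:representation}
With values in \([0,\infty]\), we have \(\sum_ja_j=\int_0^\infty N(t)\,dt\) and
\begin{equation}
\label{eq:representation}
2I(\theta;Y)=S(n)=\int_0^\infty\frac{N(t)}{t+1/n}\,dt.
\end{equation}
\end{lemma}

\begin{proof}
For probability measures \(P_j\) and \(Q_j\), \(j\geq1\), one has \(\KL(\bigotimes_jP_j\|\bigotimes_jQ_j)=\sum_j\KL(P_j\|Q_j)\) \citep[Theorems~27--28]{vanerven2014}. The pairs \((\theta_j,Y_j)\) are independent, so \(I(\theta;Y)=\sum_jI(\theta_j;Y_j)\). Each pair is Gaussian, and
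\[
2I(\theta_j;Y_j)
=
\log\frac{\operatorname{Var}(Y_j)}{\operatorname{Var}(Y_j\mid\theta_j)}
=
\log(1+na_j)
=
\int_0^{a_j}\frac{dt}{t+1/n}.
\]
Summing over \(j\) by monotone convergence gives \eqref{eq:representation}. Summing \(a_j=\int_0^{a_j}dt\) gives the other identity.
\end{proof}

\subsection{A comparison principle}

As \(n\) grows, the integral in \eqref{eq:representation} diverges, while the part away from zero stays bounded. Its leading term therefore depends only on the integrand near zero. This familiar fact does not involve regular variation.

\begin{lemma}[Equivalent functions have equivalent transforms]
\label{lem:comparison}
Let \(f,g\geq0\) be integrable on \((0,\infty)\), with \(f(t)\sim g(t)\to\infty\) as \(t\downarrow0\). Then
\[
\int_0^\infty\frac{f(t)}{t+1/n}\,dt
\sim
\int_0^\infty\frac{g(t)}{t+1/n}\,dt,
\qquad n\to\infty.
\]
\end{lemma}

\begin{proof}
Call the two integrals \(F(n)\) and \(G(n)\). Given \(\varepsilon>0\), choose \(\delta>0\) with \(|f-g|\leq\varepsilon g\) on \((0,\delta)\). Then
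\[
|F(n)-G(n)|\leq\varepsilon G(n)+\delta^{-1}\int_0^\infty|f(t)-g(t)|\,dt.
\]
The last term does not depend on \(n\), whereas \(G(n)\uparrow\int_0^\infty g(t)t^{-1}\,dt=\infty\).
\end{proof}

\section{Information growth in infinite dimensions}
\label{sec:growth}

\subsection{Regularly varying spectra}

The next result is Theorem~1 of \citet{banerjee2025}. Its constant comes from Euler's integral,
\begin{equation}
\label{eq:euler}
\int_0^\infty\frac{u^{-\alpha}}{u+b}\,du=b^{-\alpha}\pi\csc(\pi\alpha),
\qquad b>0,\quad 0<\alpha<1.
\end{equation}

\begin{theorem}[Information growth under regular variation]
\label{thm:main}
Let \(C>0\) and \(0<\alpha<1\), and let \(L\) be slowly varying at infinity. If \(N(t)\sim Ct^{-\alpha}L(1/t)\) as \(t\downarrow0\), then \(\sum_ja_j<\infty\), the information is finite for every \(n\), and, as \(n\to\infty\),
\[
2I(\theta;Y)\sim C\pi\csc(\pi\alpha)\,n^\alpha L(n),
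\qquad
d_{\rm eff}(n)\sim C\pi\csc(\pi\alpha)\,\frac{n^\alpha L(n)}{\log n}.
\]
\end{theorem}

\begin{proof}
By hypothesis, \(N\) is finite on \((0,\infty)\) and
\begin{equation}
\label{eq:rv}
N(ut)/N(t)\longrightarrow u^{-\alpha}
\quad\text{as }t\downarrow0,\text{ for each fixed }u>0.
\end{equation}
Monotonicity gives \(\int_0^1N(t)\,dt\leq\sum_{k\geq1}2^{-k}N(2^{-k})\), and the ratio of successive terms tends to \(2^{\alpha-1}<1\). Hence \(\sum_ja_j=\int_0^\infty N(t)\,dt\) is finite, and so is \(S(n)\leq n\sum_ja_j\).

We now evaluate the second difference
\[
D(n)=3S(n)-S(2n)-2S(n/2)
\]
in two ways. For fixed \(\lambda>0\), linear changes of variable in \eqref{eq:representation} give
\begin{equation}
\label{eq:two-ways}
S(\lambda n)
=
\int_0^\infty\frac{N(t/\lambda)}{t+1/n}\,dt
=
\int_0^\infty\frac{N(u/n)}{u+1/\lambda}\,du.
\end{equation}
Since \(N(t/\lambda)\sim\lambda^\alpha N(t)\), the first integral and Lemma~\ref{lem:comparison} show that \(S(\lambda n)\sim\lambda^\alpha S(n)\). Thus
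\begin{equation}
\label{eq:first-way}
\frac{D(n)}{S(n)}
\longrightarrow
\gamma:=3-2^\alpha-2^{1-\alpha}
=(2^\alpha-1)(2^{1-\alpha}-1).
\end{equation}
The second integral in \eqref{eq:two-ways} shows that
\begin{equation}
\label{eq:second-way}
\frac{D(n)}{S(n)}=\int_0^\infty\frac{N(u/n)}{S(n)}\,w(u)\,du,
\end{equation}
where
\[
w(u)=\frac3{u+1}-\frac1{u+1/2}-\frac2{u+2}=\frac{3u}{(u+1)(u+2)(2u+1)}.
\]

Each of the \(N(u/n)\) indices with \(na_j\geq u\) contributes at least \(\log(1+u)\) to \(S(n)\). This is Markov's inequality:
\begin{equation}
\label{eq:markov}
0\leq\frac{N(u/n)}{S(n)}\leq\frac1{\log(1+u)},
\qquad u,n>0.
\end{equation}
The integrand in \eqref{eq:second-way} is therefore dominated by \(w(u)/\log(1+u)\), which is integrable because it is bounded near zero and is \(O(u^{-2})\) at infinity.

By \eqref{eq:markov} with \(u=1\), the ratio \(N(1/n)/S(n)\) is bounded. Let \(r\) be any of its limit points as \(n\to\infty\). Along the corresponding sequence, \eqref{eq:rv} gives \(N(u/n)/S(n)\to ru^{-\alpha}\) for every \(u>0\). Dominated convergence in \eqref{eq:second-way}, together with \eqref{eq:first-way}, yields
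\begin{equation}
\label{eq:balance}
\gamma=r\int_0^\infty u^{-\alpha}w(u)\,du.
\end{equation}
Applying \eqref{eq:euler} to the three terms of \(w\) shows that this integral equals \(\gamma\pi\csc(\pi\alpha)\). Since \(\gamma>0\), the only limit point is \(r=\sin(\pi\alpha)/\pi\). Consequently,
\[
2I(\theta;Y)=S(n)\sim\pi\csc(\pi\alpha)N(1/n)\sim C\pi\csc(\pi\alpha)\,n^\alpha L(n),
\]
and the formula for \(d_{\rm eff}(n)\) follows from its definition.
\end{proof}

The coefficients of \(D\) are dictated by \eqref{eq:markov}. Against the original kernel \(1/(1+u)\), the bound \(1/\log(1+u)\) narrowly fails to be integrable at both zero and infinity. A combination \(\sum_\lambda c_\lambda/(u+1/\lambda)\) gains a power at infinity if \(\sum_\lambda c_\lambda=0\), and gains a power at zero if \(\sum_\lambda\lambda c_\lambda=0\). On the scales \(\lambda=1,2,1/2\), these equations have the solution \((3,-1,-2)\), unique up to a factor. In statistical terms, the first condition cancels the logarithmic contribution of the strong modes, and the second cancels the linear contribution of the weak modes.

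\begin{remark}[Boundary indices]
Suppose that \(\sum_ja_j<\infty\) and that \eqref{eq:rv} holds with \(\alpha=0\) or \(\alpha=1\). The derivation of \eqref{eq:balance} is unchanged, because the dominating function does not involve \(\alpha\). Now \(\gamma=0\), while the integral is finite and positive. Hence \(r=0\), and \(I(\theta;Y)/N(1/n)\to\infty\) at both endpoints.
\end{remark}

\subsection{Polynomial spectra}

The rates for mildly ill-posed problems follow as in \citet{banerjee2025}.

\begin{corollary}[Information growth under polynomial decay]
\label{cor:polynomial}
Let \(q>1\) and \(c>0\). If \(a_j\sim cj^{-q}\), then
\[
2I(\theta;Y)\sim\pi\csc(\pi/q)\,(cn)^{1/q}.
\]
If only \(a_j\asymp j^{-q}\), then \(I(\theta;Y)\asymp n^{1/q}\) and \(d_{\rm eff}(n)\asymp n^{1/q}/\log n\) as \(n\to\infty\).
\end{corollary}

\begin{proof}
In the first case, \(a_{N(t)+1}<t\leq a_{N(t)}\) gives \(t\sim cN(t)^{-q}\) as \(t\downarrow0\). Thus \(N(t)\sim(c/t)^{1/q}\), and Theorem~\ref{thm:main} applies. In the second case, the spectrum lies between two multiples of \(j^{-q}\), and \(S(n)\) is increasing in each \(a_j\).
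\end{proof}

\subsection{Exponential spectra}

For exponential decay, Lemma~\ref{lem:comparison} reduces the information to an explicit integral. This gives Theorem~2 of \citet{banerjee2025}.

\begin{theorem}[Information growth under exponential decay]
\label{thm:exponential}
Let \(c,\beta>0\). If \(-\log a_j\sim cj^\beta\), then
\[
2I(\theta;Y)\sim\frac{\beta}{\beta+1}c^{-1/\beta}(\log n)^{1+1/\beta},
\qquad
d_{\rm eff}(n)\sim\frac{\beta}{\beta+1}c^{-1/\beta}(\log n)^{1/\beta}.
\]
\end{theorem}

\begin{proof}
Put \(p=1/\beta\). For each \(\varepsilon\in(0,c)\), all but finitely many \(j\) satisfy \((c-\varepsilon)j^\beta\leq-\log a_j\leq(c+\varepsilon)j^\beta\). Counting the indices with \(-\log a_j\leq\log(1/t)\) gives \(N(t)\sim c^{-p}\{\log(1/t)\}^p\) as \(t\downarrow0\). In particular, \(N\) is integrable. Lemmas~\ref{lem:representation} and~\ref{lem:comparison}, followed by the substitution \(t=n^{-v}\), give
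\[
2I(\theta;Y)
\sim
c^{-p}\int_0^1\frac{\{\log(1/t)\}^p}{t+1/n}\,dt
=
c^{-p}(\log n)^{p+1}\int_0^\infty\frac{v^p}{1+n^{v-1}}\,dv.
\]
For \(n\geq3\), the last integrand is at most \(v^p\min\{1,e^{1-v}\}\). It tends to \(v^p\) for \(v<1\) and to zero for \(v>1\). By dominated convergence, the integral tends to \(1/(p+1)=\beta/(\beta+1)\).
\end{proof}

Multiplying \(a_j\) by a factor \(\exp\{o(j^\beta)\}\) preserves the hypothesis. Polynomial prefactors, such as those contributed by a prior of finite smoothness, are therefore covered as well.

\section{Open problems and further directions}
\label{sec:open}

One question concerns rates of convergence. Both evaluations of \(D(n)\) start from exact identities, so a remainder estimate in \eqref{eq:rv} can be inserted into each. The final division by \(\gamma\) magnifies errors when \(\alpha\) is near \(0\) or \(1\), and we do not know whether the resulting estimates would be sharp.

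Another concerns the converse, which recovers \(N\) from the growth of \(S\). That implication is the Tauberian half of the Valiron--Titchmarsh theorem. It is not part of Theorem~\ref{thm:main} and is not proved here. Since \eqref{eq:second-way} and \eqref{eq:markov} hold for every summable spectrum, one may ask whether they also shorten its known proofs.

\end{document}
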